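\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Gr}{\textsf{Greedy}}
\newcommand{\Opt}{\textsf{Opt}}
\newcommand{\Alg}{\textsf{Alg}}
\newcommand{\Sh}{\textsf{Share}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\begin{center}
{\Large\bf Greedy Buffer Management with Class Segregation}\\[2pt]
{\Large\bf under Unsynchronized Traffic}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
In a switch with class segregation, packets of values $v_1<\cdots<v_m$ wait in $m$ separate finite queues, and \Gr{} serves the most valuable nonempty queue. Over all capacities its competitive ratio is $1+r$, where $r=\max_i v_i/v_{i+1}$. The bad sequences time the classes against each other, and we ask how much of the loss remains without such timing. For stationary traffic in which either the classes or the time slots are independent, we show that the long-run ratio of expected benefits, in the worst case over capacities and traffic, is exactly
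\[
\rho(v)=\max_{x\ge 0,\ \sum_i x_i=1}\ \frac{\sum_i v_ix_i}{\sum_i v_ix_i\prod_{j>i}(1-x_j)}.
\]
This number is below $e/(e-1)$, is at most $5/4$ if $r\le 1/2$, and equals $1+r/(1+2\sqrt r)$ if $r\le1/4$ or $m=2$. Up to a factor $(1+\sqrt{M/D})^2$, where $M$ is the total capacity, the bound holds for every finite sequence once each class is given an independent geometric delay of mean $D-1$. For queues of a common capacity, the supremum over $m$ and the values is still $e/(e-1)$ with independent slots. With independent classes and unit capacities it lies between $4/3$ and $1.416$.

\section{Introduction}

A switch that offers several classes of service usually keeps one queue per class and serves the queues in strict order of priority. This rule ignores how full the queues are. It may send a valuable packet that could safely have waited while a less valuable queue overflows. Competitive analysis measures the damage against an offline optimum, and shows that almost half of the benefit can be lost.

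In the sequences that cause this loss, packets of a lower class arrive exactly while the link is occupied by a higher class. Different classes, however, often come from unrelated sources. Each source may be very bursty, but it has no reason to be synchronized with the others. This paper asks: \emph{what is the competitive ratio of strict priority when the classes may be arbitrarily bursty but cannot be timed against each other?}

\subsection{Multi-Queue Buffer Management}\label{sec-model}

We use the model of Al-Bawani and Souza \cite{ABS} in the form studied by Itoh and Yoshimoto \cite{IY1}. There are $m\ge2$ classes with values $0<v_1<\cdots<v_m$. Class $i$ has an initially empty queue $Q_i$ of capacity $B_i\ge1$. We put $M=\sum_iB_i$ and $r=\max_i v_i/v_{i+1}$.

In slot $t=1,2,\ldots$, first $a_i(t)$ packets of each class $i$ arrive, and those that do not fit are rejected. Then a send event transmits at most one packet. A finite sequence $\sigma$ of arrivals is followed by enough send events to empty the queues. The benefit $\Alg(\sigma)$ is the total value sent by \Alg, and \Opt{} is an optimal offline algorithm. \Gr{} accepts whatever fits and sends from the nonempty queue of largest index.

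A \emph{traffic} is a random infinite array $(a_i(t))$ that is not almost surely zero, and $\sigma_T$ denotes its first $T$ slots. The \emph{ratio} of \Alg{} on a traffic is
\[
\limsup_{T\to\infty}\ \E\,\Opt(\sigma_T)\,/\,\E\,\Alg(\sigma_T).
\]
We call a traffic \emph{unsynchronized} if
\begin{itemize}
\item[(U1)] for each $i$, the process $(a_i(t))_{t\ge1}$ is stationary, and
\item[(U2)] for each $i$ and $t$, the future $(a_i(s))_{s>t}$ of class $i$ is independent of the past $(a_j(s))_{j>i,\,s\le t}$ of the higher classes.
\end{itemize}
There are two main examples.
\begin{itemize}
\item In \emph{class-independent} traffic, the classes are independent stationary processes with arbitrary dependence over time. For instance, an adversary writes a periodic trace for each class, and each trace starts at an independent uniform phase.
\item In \emph{slot-independent} traffic, the vectors $(a_1(t),\ldots,a_m(t))$ are i.i.d., with arbitrary dependence among the classes within a slot.
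\end{itemize}
Condition (U1) alone does not help \Gr. Any bad sequence can be padded with empty slots, repeated, and started at one common random phase.

\subsection{Main Results}

For $x\in[0,1]^m$ define
\[
G(x)=\sum_{i=1}^m v_ix_i\prod_{j>i}(1-x_j),\qquad
\rho(v)=\max_{x\ge0,\ \sum_ix_i=1}\frac{\sum_iv_ix_i}{G(x)},
\]
and let $f(r)=1+r/(1+2\sqrt r)$.

Our main result is that for every $v$, the supremum of the ratio of \Gr{} over all capacities and all unsynchronized traffic is exactly $\rho(v)$ (Theorems \ref{thm-main} and \ref{thm-tight}). The lower bound uses traffic that is both class-independent and slot-independent. So either kind of independence gives the whole improvement, and assuming both gives nothing more. The lower bound persists if \Opt{} is replaced by the best online algorithm for the traffic.

We have $\rho(v)<\min\{1+r,\,e/(e-1)\}$, and $\rho(v)=f(r)$ if $m=2$ or $r\le1/4$ (Lemma \ref{lem-rho}). For example, if $v_i=2^i$ the ratio drops from $3/2$ to at most $5/4$. If $v_i=4^i$ it drops from $5/4$ to exactly $9/8$. We add three complements.
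\begin{enumerate}
\item Random delays can replace stationarity. If each class of an arbitrary finite sequence is delayed by an independent geometric amount of mean $D-1$, the ratio of expected benefits is at most $\rho(v)(1+\sqrt{M/D})^2$ (Theorem \ref{thm-delay}).
\item When the capacities are equal, the two kinds of independence can differ. For every common capacity $B$, the supremum over $m$ and $v$ is $e/(e-1)$ for slot-independent traffic (Theorem \ref{thm-common}). For class-independent traffic it is at least $4/3$, and at most $1.416$ if $B=1$ (Theorems \ref{thm-43} and \ref{thm-unit}). We do not determine this last supremum exactly.
\item In the worst case over capacities and class-independent traffic, every online algorithm has ratio at least $f(r-r^2)$ (Theorem \ref{thm-online}). Hence \Gr{} is within $r^2$ of optimal in that setting if $m=2$ or $r\le1/4$.
\end{enumerate}

\subsection{Related Works}

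For arbitrary sequences, Al-Bawani and Souza \cite{ABS} proved that \Gr{} is $2$-competitive, and Itoh and Yoshimoto \cite{IY1} gave a value-dependent bound below $2$. The bound $1+r$ was proved for a common capacity in \cite{ABS} and for arbitrary capacities in \cite{IY2}, where it is shown to be tight. Kawahara, Kobayashi and Maeda \cite{KKM} found the exact ratio $2-\min_{i\ge2}v_i/(v_1+\cdots+v_i)$ for a common capacity. Table \ref{tab} compares these bounds with ours. For unit values and many queues, no randomized algorithm beats $e/(e-1)$ on arbitrary sequences \cite{Bi}.

\begin{table}[htb]
\caption{Supremum of the Ratio of \Gr}\label{tab}
\begin{center}
\begin{tabular}{|l||c|c|}\hline
Input & Fixed $v$, all capacities & Common capacity $B$, all $m,v$\\\hline
Arbitrary & $1+r$ \ \cite{IY2} & $2$ \ \cite{KKM}\\
Slot-independent & $\rho(v)$ & $e/(e-1)$\\
Class-independent & $\rho(v)$ & $\ge4/3$; \ $\le1.416$ if $B=1$\\\hline
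\end{tabular}
\end{center}
\end{table}

We know of no earlier competitive bound for this model that exploits independence. Multiclass queues with finite buffers have been studied in heavy traffic \cite{AtS}. The closest results in spirit concern other models: the greedy algorithm for budgeted matching with random input \cite{GM}, and the sale of perishable goods under Poisson arrivals \cite{AoS,KSSW}.

Several of our tools are borrowed. The quantity $\rho(v)$ is the correlation gap of a weighted maximum, and the estimate $\rho(v)\le e/(e-1)$ is known \cite{ADSY,Ya}. Our contribution is that this quantity is exactly the ratio of \Gr. Condition (U2) is modeled on the lack-of-anticipation assumption of Wolff \cite{Wo}. The monotone limit in Lemma \ref{lem-class} is the construction of Loynes \cite{Lo} with time reversed. Theorem \ref{thm-delay} is a form of smoothed competitive analysis \cite{BL}. Lemmas \ref{lem-solo} and \ref{lem-urgent} are slot-by-slot refinements of \cite[Lemmas 3.1 and 3.3]{IY1}.

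\section{Preliminaries}

Write $y^+=\max\{y,0\}$. An algorithm is \emph{diligent} if it accepts whatever fits and sends whenever it holds a packet. \Gr{} is diligent, and we may assume that \Opt{} is diligent \cite{ABS}.

On a given finite sequence, let $A_i$ and $A_i^*$ be the numbers of packets of class $i$ accepted by \Gr{} and \Opt. Put $S_h=\sum_{i\ge h}A_i$, $S_h^*=\sum_{i\ge h}A_i^*$ and $w_h=v_h-v_{h-1}>0$, where $v_0=0$. Summation by parts gives
\begin{gather}
\Gr(\sigma)=\sum_hw_hS_h,\qquad \Opt(\sigma)=\sum_hw_hS_h^*,\label{eq-layers}\\
G(x)=\sum_hw_h\Big(1-\prod_{i\ge h}(1-x_i)\Big).\label{eq-G}
\end{gather}
In particular $G$ is nondecreasing in each coordinate. It is the expected largest value in a random set that contains each $v_i$ independently with probability $x_i$.

A slot is \emph{free for class $i$} if \Gr{} sends no packet of a class $j>i$ in it. \Gr{} handles the classes above $i$ without regard to the others. Hence whether slot $t$ is free for class $i$ is determined by $(a_j(s))_{j>i,\,s\le t}$.

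Throughout, $O(1)$ denotes a term bounded independently of $T$.

\section{Relationships Between Greedy and Opt}

\subsection{Number of Transmitted Packets}

For a finite sequence, let $X_i$ be the set of slots in which a diligent algorithm would send a packet if all classes other than $i$ were deleted.

\begin{lemma}\label{lem-solo}
In every slot of $X_i$, \Gr{} sends a packet of value at least $v_i$. In any interval $I$ of slots, \Opt{} sends at most $|X_i\cap I|+B_i$ packets of class $i$. The term $B_i$ can be omitted if $I$ starts at slot $1$.
\end{lemma}

\begin{proof}
Compare $Q_i$ under any diligent algorithm with the solitary queue that defines $X_i$. The solitary queue is served in every slot, so by induction on events it is never the longer of the two. Thus $Q_i$ is nonempty at every send event in $X_i$, which gives the first claim.

It also follows that in each slot the solitary queue accepts at least as many packets as $Q_i$. The number of packets that a queue sends during $I$ is its initial length, plus the number accepted, minus its final length. So $Q_i$ exceeds the solitary queue in this count by at most the difference of their initial lengths. That difference is at most $B_i$, and it is $0$ at slot $1$.
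\end{proof}

\subsection{Number of Accepted Packets}

Whether $t\in X_i$ depends on the past of class $i$, about which (U2) says nothing. We therefore introduce a set of slots that depends only on the future.

Fix a class $i$ and a sequence whose arrivals lie in slots $1,\ldots,T$. Let $z(1),\ldots,z(T+1)$ be integers between $0$ and $B_i$ that satisfy
\begin{equation}\label{eq-z}
z(t)=\min\{B_i,\ a_i(t)+(z(t+1)-1)^+\}
\end{equation}
for $1\le t\le T$. One may think of $z(t)$ as the number of vacancies that class $i$ can put to use at the start of slot $t$. Call a slot $t\le T$ \emph{urgent} if $z(t+1)>0$. Let $U$ be the set of urgent slots, and let $F$ be the set of slots $t\le T$ that are free for class $i$.

\begin{lemma}\label{lem-urgent}
$A_i^*\le|U|+z(1)$ and $A_i\ge|U\cap F|+z(1)-z(T+1)$.
\end{lemma}

\begin{proof}
Consider any diligent algorithm. Let $b(t)$ be the number of vacancies in $Q_i$ at the start of slot $t$. Let $\Psi(t)$ be $\min\{b(t),z(t)\}$ plus the number of packets of class $i$ accepted before slot $t$. Then $\Psi(1)=z(1)$. Also, $\Psi(T+1)$ exceeds the total number accepted by an amount between $0$ and $z(T+1)$.

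Fix $t\le T$, and put $b'=(b(t)-a_i(t))^+$ and $z'=(z(t+1)-1)^+$. Since $b(t)\le B_i$, Eq.~(\ref{eq-z}) gives
\[
\min\{b(t),z(t)\}=\min\{b(t),a_i(t)+z'\}=\min\{b(t),a_i(t)\}+\min\{b',z'\}.
\]
The first term on the right is the number accepted in slot $t$. Hence
\[
\Psi(t+1)-\Psi(t)=\min\{b(t+1),z(t+1)\}-\min\{b',z'\}.
\]
If $t\notin U$, this difference is $0$. If $t\in U$, then $z(t+1)=z'+1$ and $b'\le b(t+1)\le b'+1$, so the difference is $0$ or $1$. Summing over $t$ for \Opt{} proves the first inequality.

For \Gr{} and $t\in U\cap F$ we have $b(t+1)=\min\{B_i,b'+1\}$. Since $z'+1\le B_i$, the difference is then exactly $1$. This proves the second inequality.
\end{proof}

With $z(T+1)=0$ the lemma gives $A_i^*-A_i\le|U\setminus F|\le S_{i+1}$, which recovers \cite[Lemma 3.3]{IY1}. Only those transmissions of higher classes that fall on urgent slots need to be counted. Appendix \ref{app} gives an example.

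\begin{lemma}\label{lem-class}
For every unsynchronized traffic and all capacities there is $x\in[0,1]^m$ such that, for all $i$ and $T$, on $\sigma_T$ we have
\[
\E A_i^*\le x_iT+B_i,\qquad \E A_i\ge x_i\,(T-\E S_{i+1}).
\]
\end{lemma}

\begin{proof}
Fix $i$. On the infinite traffic, let $z^N(1),\ldots,z^N(N+1)$ solve (\ref{eq-z}) with $z^N(N+1)=0$. The right side of (\ref{eq-z}) is nondecreasing in $z(t+1)$, so $z^N(t)$ is nondecreasing in $N$. Being a bounded integer, it is eventually constant.

The limits $z(t)$ satisfy (\ref{eq-z}) for every $t$. Moreover $z(t)=\phi(a_i(t),a_i(t+1),\ldots)$ for a function $\phi$ that does not depend on $t$. By (U1) all $z(t)$ have the same law. Put $x_i=\Pr[z(1)>0]$.

Apply Lemma \ref{lem-urgent} to $\sigma_T$ with these $z(1),\ldots,z(T+1)$. The first bound follows from $\E|U|=x_iT$. The event $t\in U$ is determined by $(a_i(s))_{s>t}$, so by (U2) it is independent of the event $t\in F$. Thus $\E|U\cap F|=x_i\E|F|$. The second bound follows from $|F|\ge T-S_{i+1}$ and $\E z(1)=\E z(T+1)$.
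\end{proof}

\section{Competitive Ratio of the Algorithm Greedy}

The next two lemmas concern only the number $\rho(v)$. They are proved in Subsections \ref{pf-gap} and \ref{pf-rho}.

\begin{lemma}\label{lem-gap}
For every $x\in[0,1]^m$, \ $\sum_hw_h\min\{1,\sum_{i\ge h}x_i\}\le\rho(v)\,G(x)$.
\end{lemma}

\begin{lemma}\label{lem-rho}
\textup{(1)} $\rho(v)<1+r$ and $\rho(v)\le1/(1-(1-1/m)^m)<e/(e-1)$.

\noindent\textup{(2)} $\rho(v)\ge f(r)$, with equality if $m=2$ or $r\le1/4$.

\noindent\textup{(3)} $\rho(v)\le5/4$ if $r\le1/2$.
\end{lemma}

\subsection{Unsynchronized Traffic}

\begin{thm}\label{thm-main}
For all values and capacities, every unsynchronized traffic and every $T$,
\[
\E\,\Opt(\sigma_T)\le\rho(v)\,\E\,\Gr(\sigma_T)+\sum_iv_iB_i .
\]
The ratio of \Gr{} on such a traffic is at most $\rho(v)$.
\end{thm}

\begin{proof}
Take $x$ from Lemma \ref{lem-class}. Its second inequality can be written as $T-\E S_i\le(1-x_i)(T-\E S_{i+1})$. Starting from $S_{m+1}=0$, we get
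\[
\E S_h\ge T\Big(1-\prod_{i\ge h}(1-x_i)\Big).
\]
By Eqs.~(\ref{eq-layers}) and (\ref{eq-G}), $\E\,\Gr(\sigma_T)\ge T\,G(x)$.

\Opt{} sends at most $T$ packets up to slot $T$, and afterwards only what its queues hold. Together with the first inequality of Lemma \ref{lem-class}, this gives
\[
\E S_h^*\le T\min\Big\{1,\sum_{i\ge h}x_i\Big\}+\sum_{i\ge h}B_i .
\]
Multiply by $w_h$, sum over $h$, and apply Lemma \ref{lem-gap} to obtain the stated inequality.

Finally, $x_i\ge\Pr[a_i(1)>0]$ by (\ref{eq-z}), and this is positive for some $i$. So $G(x)>0$, and the additive term is negligible as $T\to\infty$.
\end{proof}

\subsection{Arbitrary Sequences with Random Delays}

Let $D>1$, and let $\Delta_1,\ldots,\Delta_m$ be independent with $\Pr[\Delta_i=d]=D^{-1}(1-1/D)^d$ for $d\ge0$. For a finite sequence $\sigma$, let $\sigma^\Delta$ be obtained by postponing every arrival of class $i$ by $\Delta_i$ slots.

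\begin{thm}\label{thm-delay}
For all values and capacities and every finite sequence $\sigma$,
\[
\E\,\Opt(\sigma^\Delta)\le\rho(v)\big(1+\sqrt{M/D}\big)^2\,\E\,\Gr(\sigma^\Delta).
\]
\end{thm}

\begin{proof}
The set $X_i$ of $\sigma^\Delta$ is that of $\sigma$ shifted by $\Delta_i$. So $X_1,\ldots,X_m$ are independent, and $x_i(t)=\Pr[t\in X_i]$ satisfies $x_i(t+1)\ge(1-1/D)x_i(t)$. By Lemma \ref{lem-solo},
\begin{equation}\label{eq-delay}
\E\,\Gr(\sigma^\Delta)\ge\sum_tG(x(t)).
\end{equation}

Fix $h$. Put $Y(t)=\sum_{i\ge h}x_i(t)$, $W=\sum_t\min\{1,Y(t)\}$ and $\delta=\sqrt{M/D}$. For $1\le\theta\le1+\delta$, the set $J=\{t:Y(t)>\theta\}$ is finite and not random. Let $N(\theta)$ be the number of $t$ with $Y(t+1)\le\theta<Y(t)$. The complement of $J$ consists of $N(\theta)$ intervals, and possibly one more that starts at slot $1$. Applying Lemma \ref{lem-solo} to these intervals gives
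\[
\E S_h^*\le|J|+\sum_{t\notin J}Y(t)+MN(\theta)\le(1+\delta)W+MN(\theta).
\]

Now average over $\theta$ uniform in $[1,1+\delta]$. A slot $t$ is counted in $N(\theta)$ only if $Y(t)>1$ and $(1-1/D)Y(t)\le\theta<Y(t)$. At most $W$ slots have $Y(t)>1$. For each of them, the admissible $\theta\le1+\delta$ form an interval of length at most $(1+\delta)/D$. Therefore
\[
\E S_h^*\le(1+\delta)\Big(1+\frac{M}{\delta D}\Big)W=(1+\delta)^2W.
\]
Multiply by $w_h$, sum over $h$, apply Lemma \ref{lem-gap} to each $x(t)$, and use (\ref{eq-delay}).
\end{proof}

Delays of order $M$ are needed in general. Let $m=2$, $B_1=1$ and $B_2=M-1$. Let $B_2$ packets of class $2$ arrive in slot $1$, and one packet of class $1$ in each of the slots $1,\ldots,B_2$. After any delays \Opt{} sends everything, while \Gr{} accepts at most $|\Delta_1-\Delta_2|+1$ packets of class $1$. So the ratio of expected benefits tends to $1+r$ if $D=o(M)$.

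\subsection{Queues of Unit Capacity}

Let $\psi(\beta)=(1+\beta)e^{-2\beta}$ and $c=1-\max_{0\le\beta\le1}\beta\psi(\beta)$. The maximum is attained at $\beta=1/\sqrt2$, and $1/c<1.416$. The following lemma is proved in Subsection \ref{pf-unit}.

\begin{lemma}\label{lem-unit}
Let finitely many $\alpha_i,\beta_i\ge0$ satisfy $\gamma_i:=1-\alpha_i-2\beta_i\ge0$. Put $\alpha=1-\prod_i(1-\alpha_i)$ and $\beta=\sum_i\beta_i$. Then
\[
1-\prod_i\gamma_i-\sum_i\beta_i\prod_{j\ne i}\gamma_j\ \ge\ c\,\min\{1,\alpha+\beta\}.
\]
\end{lemma}

\begin{thm}\label{thm-unit}
If $B_1=\cdots=B_m=1$, then for all $m$ and $v$ the ratio of \Gr{} on every class-independent traffic is less than $1.416$.
\end{thm}

\begin{proof}
We may assume that $a_i(t)\in\{0,1\}$. Let $\alpha_i$ and $\beta_i$ be the probabilities that $(a_i(t-1),a_i(t))$ equals $(1,1)$ and $(1,0)$. By stationarity $(0,1)$ also has probability $\beta_i$, so $(0,0)$ has probability $\gamma_i$. Fix $h$ and a slot $t$ with $2\le t\le T$. From now on we count only the classes $i\ge h$.

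If \Gr{} sends none of these classes in slot $t$, then none of them arrives in slot $t$ and at most one arrives in slot $t-1$. By Lemma \ref{lem-unit}, $\E S_h\ge(T-1)\,c\min\{1,\alpha+\beta\}$.

A class that \Opt{} accepts in slot $t$ has pattern $(0,1)$ or $(1,1)$. The expected number of classes with the first pattern is $\beta$. A class with the second pattern can be accepted only if \Opt{} served it in slot $t-1$. So at most one such class is accepted, and the probability that one exists is $\alpha$. Together with $S_h^*\le T+m$, this gives $\E S_h^*\le T\min\{1,\alpha+\beta\}+m$.

Thus $\E S_h^*\le\E S_h/c+O(1)$ for each $h$, and Eq.~(\ref{eq-layers}) completes the proof.
\end{proof}

\section{Lower Bounds}

\subsection{Lower Bounds for Greedy}

We construct traffic in which a batch of a higher class is small compared with its own buffer, but large compared with every lower buffer.

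Fix an integer $n\ge2$ and numbers $x_1,\ldots,x_k\ge0$ with sum $1$. The classes are divided into consecutive groups $1,\ldots,k$, in increasing order of value. Group $g$ has batch size $K_g=n^{2(g-1)}K_1$ and total capacity $nK_g$. Independently for all slots and groups, group $g$ receives a batch of $K_g$ packets with probability $x_g/K_g$. We use two versions of this \emph{layered} traffic.
\begin{itemize}
\item[(a)] Each group is a single queue, and $K_1=1$. This traffic is both class-independent and slot-independent.
\item[(b)] All queues have capacity $B=K_1$. Group $g$ consists of $n$ blocks of $n^{2(g-1)}$ queues each. A batch chooses a block independently and uniformly, and brings $B$ packets to each of its queues. This traffic is slot-independent.
\end{itemize}
At each send event, the online algorithm \Sh{} independently chooses group $g$ with probability $x_g$. It sends a packet of that group if it has one, and is idle otherwise. It accepts whatever fits. The next two lemmas hold for both versions and are proved in Subsections \ref{pf-greedy} and \ref{pf-share}.

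\begin{lemma}\label{lem-greedy}
On $\sigma_T$, the expected number of packets of groups $g,\ldots,k$ accepted by \Gr{} is at most $T\big(1-\prod_{j\ge g}(1-x_j)+k/n\big)+O(1)$.
\end{lemma}

\begin{lemma}\label{lem-share}
The expected number of packets of group $g$ sent by \Sh{} in the first $T$ slots is at least $(1-2/\sqrt n)\,x_gT-O(1)$.
\end{lemma}

\begin{thm}\label{thm-tight}
For all $v$ and $\varepsilon>0$ there are capacities, a traffic that is both class-independent and slot-independent, and an online algorithm \Alg{} such that
\[
\liminf_{T\to\infty}\ \E\,\Alg(\sigma_T)/\E\,\Gr(\sigma_T)\ge\rho(v)-\varepsilon .
\]
In particular, the ratio of \Gr{} on this traffic is at least $\rho(v)-\varepsilon$.
\end{thm}

\begin{proof}
Use version (a) with $k=m$ and a vector $x$ that attains $\rho(v)$. By Lemma \ref{lem-greedy} and Eqs.~(\ref{eq-layers}) and (\ref{eq-G}), $\E\,\Gr(\sigma_T)\le T(G(x)+mv_m/n)+O(1)$. By Lemma \ref{lem-share}, $\E\,\Sh(\sigma_T)\ge T(1-2/\sqrt n)\sum_iv_ix_i-O(1)$. Take $n$ large.
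\end{proof}

\begin{thm}\label{thm-common}
For every common capacity $B$, the supremum of the ratio of \Gr{} over $m$, $v$ and slot-independent traffic is $e/(e-1)$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{thm-main} and Lemma \ref{lem-rho}. For the lower bound, use version (b) with $x_g=1/k$ and distinct values in $[1,1+1/n]$. By Lemmas \ref{lem-greedy} and \ref{lem-share}, the ratio is at least
\[
\frac{1-2/\sqrt n}{(1+1/n)\big(1-(1-1/k)^k+k/n\big)} .
\]
Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{thm}\label{thm-43}
For every common capacity $B$, the supremum of the ratio of \Gr{} over $m$, $v$ and class-independent traffic is at least $4/3$.
\end{thm}

\begin{proof}
Take $m=n+1$ distinct values in $[1,1+1/n]$. Every class has period $2n$ and an independent uniform phase. Each class $i\ge2$ has one packet per period. Class $1$ alternates between $n$ \emph{active} slots with one packet each and $n$ slots with none.

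An offline algorithm can send class $1$ on arrival and reserve one inactive slot per period for each other class. It loses nothing and sends $T-O(1)$ packets.

\Gr{} sends every packet of a class $i\ge2$ before the next one of that class arrives. Otherwise consider the first failure. That packet waited through $2n$ send events, during which the at most $n-1$ higher classes could supply at most two packets each, a contradiction. So \Gr{} sends $T/2+O(1)$ packets of these classes, and $T/2+O(1)$ of the first $T$ slots are free for class $1$. By independence, half of the free slots are active in expectation. In each run of active slots, \Gr{} accepts at most $B$ more packets of class $1$ than it sends. Hence $\E S_1\le T(3/4+B/(2n))+O(1)$. Let $n\to\infty$.
\end{proof}

\subsection{A Lower Bound for All Online Algorithms}

\begin{thm}\label{thm-online}
For all $v$ and $\varepsilon>0$ there are capacities and a class-independent traffic on which every online algorithm has ratio at least $f(r-r^2)-\varepsilon$. This holds even if the algorithm is randomized and knows the law of the traffic.
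\end{thm}

\begin{proof}
Only two adjacent classes with value ratio $r$ receive packets. Scale their values to $r$ (low) and $1$ (high), and put $r'=r(1-r)$. Take a rational $y=p/q\in(0,1)$ and a large integer $n$. Let $L=nq^2$ and $B=(1-y)L$, so that $L$ and $L-B=yL$ are multiples of $q$.

The low queue has capacity $1$. It receives one packet in each of $p$ fixed slots of a period of length $q$, with a uniform phase. The high queue has capacity $B$. It receives batches of $B$ packets at the epochs of an independent stationary renewal process, whose gaps equal $B$ with probability $r$ and $L$ with probability $1-r$. A \emph{cycle} runs from the slot of one batch to the slot before the next batch.

An offline algorithm can send the whole batch in every cycle. In a long cycle it can also send all $yL$ low packets on arrival. Its expected gain per cycle is $B+r'yL$.

Suppose an online algorithm sends $j$ high packets in the first $B$ slots of a cycle. It gains at most $j+r(B-j)$ in these slots. The length of the cycle is independent of everything that has happened so far. If the cycle is long, the algorithm gains at most $(B-j)+r(y^2L+1)$ in the remaining $yL$ slots. So its expected gain per cycle is at most
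\[
j+r(B-j)+(1-r)\big((B-j)+r(y^2L+1)\big)=B+r'(y^2L+1).
\]

Whether a given cycle starts by slot $T$ is independent of its length. We may therefore sum both estimates over the cycles that start by slot $T$, and the two ends contribute $O(1)$. The ratio is thus at least
\[
\frac{1-y+r'y}{1-y+r'y^2+r'/L}.
\]
As $n\to\infty$ this tends to the quotient defining $\rho$ for the two values $(r',1)$ at $x=(y,1-y)$. By Lemma \ref{lem-rho}(2), its supremum over $y$ is $f(r')$.
\end{proof}

The derivative of $f$ is $(1+\sqrt r)/(1+2\sqrt r)^2\le1$, so $f(r-r^2)\ge f(r)-r^2$.

\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem-gap}}\label{pf-gap}

Let $Y_h=\min\{1,\sum_{i\ge h}x_i\}$ and $y_h=Y_h-Y_{h+1}$, where $Y_{m+1}=0$. Then $0\le y_h\le x_h$, the sum $s=\sum_hy_h$ is at most $1$, and $\sum_hw_hY_h=\sum_hv_hy_h$. If $s=0$ there is nothing to prove. Otherwise
\[
G(x)\ge G(y)\ge s\,G(y/s)\ge\frac1{\rho(v)}\sum_hv_hy_h .
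\]
The three inequalities use, in order, the monotonicity of $G$, the bound $1-y_j\ge1-y_j/s\ge0$, and the definition of $\rho(v)$. \qed

\subsection{Proof of Lemma \ref{lem-rho}}\label{pf-rho}

Let $x\ge0$ with $\sum_ix_i=1$. Put $V=\sum_iv_ix_i$ and $P_i=\prod_{j>i}(1-x_j)$. Since $1-P_i=\sum_{j>i}x_jP_j$,
\begin{equation}\label{eq-loss}
V-G(x)=\sum_{i<j}v_ix_ix_jP_j .
\end{equation}

For part (1), note that $\sum_{i<j}v_ix_i\le rv_j(1-x_j)$ for each $j$. So (\ref{eq-loss}) is at most $r\sum_jv_jx_jP_j(1-x_j)<rG(x)$. The maximum defining $\rho(v)$ is attained, and hence $\rho(v)<1+r$. Next let $Y=\sum_{i\ge h}x_i\le1$. The AM--GM inequality and concavity give
\[
1-\prod_{i\ge h}(1-x_i)\ge1-(1-Y/m)^m\ge\big(1-(1-1/m)^m\big)Y .
\]
The second bound now follows from (\ref{eq-G}).

For parts (2) and (3), write $\rho(v)=1/(1-\kappa)$ with $\kappa=\max_x(V-G(x))/V$. Choose $\ell$ with $v_\ell/v_{\ell+1}=r$, and let $x_{\ell+1}=s$ and $x_\ell=1-s$. Then
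\[
\frac{V}{V-G(x)}=\frac1s+\frac1{r(1-s)},
\]
whose minimum over $0<s<1$ is $(1+r^{-1/2})^2$. So $\kappa\ge(1+r^{-1/2})^{-2}$, which is equivalent to $\rho(v)\ge f(r)$. Equality holds if $m=2$.

For the upper bounds, let $\omega$ be a complex number with $1<|\omega|^2\le1/r$. Put $\lambda=\inf_{d\ge1}|\omega^d-1|^2$ and $u_j=\sqrt{v_j}\,(\omega/|\omega|)^j$. For $i<j$, the number $u_j/u_i$ has the same argument as $\omega^{j-i}$, and its modulus is at least $|\omega|^{j-i}>1$. Outside the unit disc, the distance to $1$ increases along each ray from the origin. Hence $|u_j-u_i|^2\ge\lambda v_i$. By (\ref{eq-loss}) and the usual identity for a variance,
\[
\lambda\,(V-G(x))\le\sum_{i<j}x_ix_j|u_j-u_i|^2=\sum_ix_i|u_i|^2-\Big|\sum_ix_iu_i\Big|^2\le V .
\]
Thus $\kappa\le1/\lambda$.

If $r\le1/4$, take $\omega=-r^{-1/2}$. Since $|\omega|\ge2$, for $d\ge2$ we have $|\omega^d-1|\ge|\omega|^2-1\ge|\omega|+1=|\omega-1|$. So $\lambda=(1+r^{-1/2})^2$ and $\rho(v)\le f(r)$.

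If $r\le1/2$, take $\omega=-1+\sqrt{-1}$. Then $|\omega^d-1|^2=5$ for $d=1,2,3$, and $|\omega^d-1|\ge3$ for $d\ge4$. So $\lambda=5$ and $\rho(v)\le5/4$. \qed

\subsection{Proof of Lemma \ref{lem-unit}}\label{pf-unit}

Let $P=\prod_i\gamma_i$ and $R=P+\sum_i\beta_i\prod_{j\ne i}\gamma_j$. We first show that $R\le(1-\alpha)\psi(\beta)$.

Suppose that all $\alpha_i$ are $0$. Then $P\le e^{-2\beta}$, and we prove $R\le\psi(\beta)$ by adding one index at a time, starting from $R=P=1$. Adding an index with $\beta_i=s\le1/2$ replaces $R$ by
\[
(1-2s)R+sP\le e^{-2\beta}\big((1-2s)\beta+1-s\big)\le\psi(\beta+s).
\]
Here we used $1-2s\le e^{-2s}$ and $1-s\le(1+s)e^{-2s}$.

In general, $R=0$ if some $\alpha_i=1$. Otherwise divide $\beta_i$ and $\gamma_i$ by $1-\alpha_i$ and apply the special case. This gives $R\le(1-\alpha)\psi\big(\sum_i\beta_i/(1-\alpha_i)\big)\le(1-\alpha)\psi(\beta)$, because $\psi$ is decreasing.

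It remains to show that $1-(1-\alpha)\psi(\beta)\ge c\min\{1,\alpha+\beta\}$. The left side increases with $\beta$, so we may assume $\alpha+\beta\le1$. For fixed $\beta$ both sides are then affine in $\alpha\in[0,1-\beta]$, and it suffices to check the endpoints. At $\alpha=1-\beta$ the inequality holds by the definition of $c$. At $\alpha=0$, the convexity of $\psi$ gives $1-\psi(\beta)\ge\beta(1-\psi(1))\ge c\beta$. \qed

\subsection{Proof of Lemma \ref{lem-greedy}}\label{pf-greedy}

Let $R_g$ be the expected number of packets of groups $g,\ldots,k$ accepted by \Gr, with $R_{k+1}=0$. Fix $g$, and call a slot \emph{blocked} if \Gr{} sends a packet of a higher group in it. At most $M$ packets are sent after slot $T$. So the expected number of unblocked slots among the first $T$ is at most $T-R_{g+1}+M$. We split the packets of group $g$ into two kinds.

The first kind arrives in slot $1$ or immediately after an unblocked slot. The arrivals of a slot are independent of all earlier slots and have mean $x_g$. So the expected number of such packets is at most $x_g(T-R_{g+1}+M+1)$.

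The second kind arrives immediately after a blocked slot. Consider a maximal run $s,\ldots,t$ of blocked slots. Group $g$ sends nothing in it, so at most $nK_g$ of its packets are accepted in slots $s+1,\ldots,t+1$. The higher queues are empty just before slot $s$, so a higher batch arrives in slot $s$. The expected number of runs is therefore at most $T\sum_{j>g}x_j/K_j\le T/(n^2K_g)$. Thus at most $T/n$ packets of the second kind are accepted in expectation.

Altogether,
\[
R_g\le(1-x_g)R_{g+1}+x_gT+T/n+M+1,
\]
and the lemma follows by downward induction on $g$. \qed

\subsection{Proof of Lemma \ref{lem-share}}\label{pf-share}

Write $x=x_g$, $K=K_g$ and $C=nK$. In a given slot, let $s\in\{0,1\}$ indicate that \Sh{} chooses group $g$.

\emph{Version} (a). Let $b$ be the number of vacancies at the start of the slot, and let $a$ be the number of arrivals. The variables $a$, $b$, $s$ are independent, with $\E a=\E s=x$ and $\E a^2=xK$. Put $\tilde b=(b-a)^++s$. Let $\eta$ indicate that the queue is chosen but is empty, that is, that $\tilde b=C+1$. The next slot starts with $b_{\rm new}=\tilde b-\eta$ vacancies, so $b_{\rm new}^2=\tilde b^2-(2C+1)\eta$. Since $\tilde b^2\le(b-a+s)^2+s$,
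\[
\E b_{\rm new}^2\le\E b^2+x(K+2)-(2C+1)\,\E\eta .
\]
Summing over $T$ slots, the expected number of wasted choices is at most
\[
\frac{C^2+x(K+2)T}{2C+1}\le C+\frac{2xT}{n}.
\]
The queue is chosen $xT$ times in expectation, so the claim follows.

\emph{Version} (b). Let $q$ be the number of packets held by the group at the start of the slot, and let $a$ now be the number accepted in the slot. A batch fills all vacancies of a uniformly random block. So, conditionally on the past, $a$ has mean $(x/K)(C-q)/n=x(1-q/C)$. Since $a\le K$, we have $\E(a-s)^2\le xK+x\le2xK$. From $q_{\rm new}=(q+a-s)^+$ we obtain
\[
\E q_{\rm new}^2\le(1-2x/C)\,\E q^2+2xK .
\]
As $C\ge2$, induction gives $\E q^2\le CK$ in every slot, and so $\E q/C\le1/\sqrt n$. Hence at least $(1-1/\sqrt n)xT$ packets are accepted in expectation. All but at most $C$ of them are sent by slot $T$. \qed

\section{Concluding Remarks}

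In the worst case over capacities, the ratio of \Gr{} falls from $1+r$ to exactly $\rho(v)$ when the traffic is stationary and either the classes or the slots are independent. The traffic that forces $\rho(v)$ involves no timing at all, only bursts of very different sizes. Two problems remain open.
\begin{itemize}
\item[(1)] Determine the supremum of the ratio of \Gr{} for class-independent traffic and a common capacity. Is it $4/3$?
\item[(2)] Determine the best ratio of an online algorithm on unsynchronized traffic. Theorem \ref{thm-online} is close to tight only for small $r$.
\end{itemize}

\appendix
\section{An Example}\label{app}

Let $m=2$, $B_1=B_2=2$ and $T=5$. The table lists the arrivals and the solution of (\ref{eq-z}) for class $1$ with $z(6)=0$.
\[
\begin{array}{c|ccccc}
t&1&2&3&4&5\\\hline
a_2(t)&2&0&0&0&0\\
a_1(t)&2&0&1&0&2\\
z(t)&2&0&1&1&2
\end{array}
\]
The urgent slots are $U=\{2,3,4\}$. \Gr{} serves class $2$ in slots $1$ and $2$, so $F=\{3,4,5\}$. Lemma \ref{lem-urgent} gives $A_1^*\le5$ and $A_1\ge4$, and both hold with equality. Although $S_2=2$, only one transmission of class $2$ falls on an urgent slot, and \Gr{} loses only one packet.

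\end{document}
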